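# Amortized Iteration Bounds for Saved BFGS Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When related problems are solved in succession, the final quasi-Newton matrix of one can be saved to start the next. We bound the total number of iterations for $T$ problems in exact arithmetic. Suppose that some unknown preconditioners approximate the successive Hessians within a factor $\kappa$. Let $D$ be the length of their path from the initial matrix, measured by absolute logarithms of relative eigenvalues. On strongly convex functions, unmodified BFGS with a Wolfe line search needs $O(\kappa(T\log(\kappa/\varepsilon)+D))$ iterations to reduce every optimality gap by a factor $\varepsilon^2$. Dimension and conditioning enter only through $\kappa$ and $D$. On quadratics with $\kappa=1$ we give a sharper bound for block BFGS. On quadratics with $\kappa$ known, a selective update replaces the leading factor $\kappa$ by $\sqrt\kappa$, and needs only $12r$ saved vectors to compete with rank-$r$ corrections of the initial matrix. For one right-hand side, small $\varepsilon$ and large dimension, both quadratic bounds are optimal within a constant factor among randomized matrix-vector algorithms, the second when $\kappa\ge4$ and $\varepsilon\le1/\kappa$.

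## 1. INTRODUCTION

Sequences of related problems arise in two ways. In a parametric study, a model is solved for many values of its coefficients or loads. In a Newton or interior point method, each outer step produces a linear system resembling the previous one. In both settings it is natural to keep what earlier solves have revealed about the Hessian.

O'Leary and Yeremin [17] proposed block quasi-Newton algorithms for this purpose. In their experiments on queuing networks, retaining the BFGS matrix removed up to two thirds of the iterations for a perturbed problem. Their theory shows that the matrix becomes exact on the directions explored while the Hessian is fixed. It does not say what happens when the Hessian keeps changing and the saved information goes stale. Related devices are now widely used [6, 7, 9, 15, 18], but we know of no optimal bound on their total cost over a changing sequence.

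A single solve can be slow even if the last change was small, because errors accumulate in directions that earlier right-hand sides never excited. We therefore bound the sum of the iteration counts. The comparison is with an arbitrary schedule of preconditioners, chosen with full knowledge of the sequence. We show that a long solve always moves the saved matrix toward the scheduled one, by enough to pay for the extra iterations.

The usual potential for BFGS, a trace minus a log determinant [3], is unsuitable here: halving the comparison matrix in one direction can nearly double it. We use a potential that grows only logarithmically. The main difficulty is to show that this weaker potential still pays for every slow iteration. We return to earlier work in the final section.

Section 2 treats unmodified BFGS, first in block form on quadratics (Theorem 1) and then on general strongly convex functions (Theorem 2). Section 3 treats the selective update and limited memory (Theorem 3). Section 4 gives the lower bounds (Theorem 4). Examples and remarks close the paper.

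## 2. SAVING THE BFGS MATRIX

### 2.1. Schedules and the Stopping Test

The functions $f_1,\dots,f_T$ on $\mathbb R^n$ are twice continuously differentiable and strongly convex. They are presented one at a time, with arbitrary starting points. Problem $t$ begins with a positive definite matrix $B_t$, takes $K_t$ iterations, and leaves $B_{t+1}$. We write $H=B^{-1}$, omit the index $t$ when possible, and mark updated quantities with a bar.

For positive definite matrices, let
$$d(A,B)=\sum_i\bigl|\log\lambda_i(B^{-1}A)\bigr|.$$
This is a metric, invariant under congruence and inversion. The distance between the ends of a smooth path $A(u)$ is at most the integral of the trace norm of $A^{-1/2}A'A^{-1/2}$ [2]. If $A\preceq B$, then $d(A,B)=\log\det B-\log\det A$.

DEFINITION. A *$\kappa$-schedule* is a sequence of positive definite matrices $M_0=B_1,M_1,\dots,M_T$ with
$$\kappa^{-1}M_t\preceq\nabla^2f_t(x)\preceq M_t\qquad\text{for all }x\text{ and all }t\ge1.$$
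Its *length* is $D=\sum_{t=1}^Td(M_{t-1},M_t)$.

The schedule appears only in the analysis. Its length includes the error of the initial matrix.

Fix $0<\varepsilon<1$ and put $L=\log(2/\varepsilon)$. Within one solve let $E_k=f(x_k)-\min f$. We stop at the first $K$ for which
$$E_K\le\frac{\varepsilon^2}{2}\Bigl(1+\frac1{K+1}\Bigr)E_0. \tag{1}$$
Then $E_K\le\varepsilon^2E_0$. For a quadratic, this means that the energy norm of the error has been reduced by the factor $\varepsilon$. The threshold tightens slowly so that, if $K\ge1$, the last step makes measurable progress:
$$E_{K-1}-E_K>\frac{\varepsilon^2E_0}{2K(K+1)}\ge\frac{\varepsilon^2E_0}{4K^2}. \tag{2}$$
Test (1) is computable when the minimum is known, as it is for consistent least squares problems. A gradient test is discussed after Theorem 2.

### 2.2. A Potential Function

For $0<\sigma\le1$, put $w=1+1/\sigma$ and
$$\Psi_\sigma(B,M)=w\log\det\frac{M+\sigma B}{1+\sigma}-(w-1)\log\det M-\log\det B.$$
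This is a multiple of a log-determinant divergence of Chebbi and Moakher [4]. It is invariant under congruence, vanishes at $B=M$, and is nonnegative by concavity of $\log\det$. For $\sigma=1$ it is twice the S-divergence [22]:
$$\Psi_1(B,M)=\sum_i\varphi\bigl(\lambda_i(M^{-1}B)\bigr),\qquad\varphi(\theta)=\log\frac{(1+\theta)^2}{4\theta}.$$
In particular, $\Psi_1(B,M)=\Psi_1(B^{-1},M^{-1})$.

Define the *gain* of solve $t$ by $\Gamma_t=\Psi_\sigma(B_t,M_t)-\Psi_\sigma(B_{t+1},M_t)$.

LEMMA 1. *For any positive definite matrices $B_t$ and any schedule, $\sum_t\Gamma_t\le D/\sigma$.*

*Proof.* We first show that $|\Psi_\sigma(B,M)-\Psi_\sigma(B,M')|\le d(M,M')/\sigma$. By congruence, take $M=I$ and $M'=e^Z$. With $N=e^{uZ}$,
$$\frac{d}{du}\Psi_\sigma(B,N)=\operatorname{tr}\Bigl[\bigl(wN^{1/2}(N+\sigma B)^{-1}N^{1/2}-(w-1)I\bigr)Z\Bigr].$$
The matrix multiplying $Z$ has eigenvalues in $[-1/\sigma,1]$, and the trace norm of $Z$ is $d(M,M')$. This proves the claim. Since $\Psi_\sigma(B_1,M_0)=0$ and $\Psi_\sigma\ge0$,
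$$\sum_t\Gamma_t\le\sum_t\bigl[\Psi_\sigma(B_t,M_t)-\Psi_\sigma(B_t,M_{t-1})\bigr]\le D/\sigma.\qquad∎$$

Let $G$ be positive definite, let $S$ have $j$ independent columns, and let $Y=GS$. The block BFGS update is
$$\bar B=B^\circ+Y(S^TY)^{-1}Y^T,\qquad B^\circ=B-BS(S^TBS)^{-1}S^TB. \tag{3}$$

LEMMA 2. *Suppose that $G\preceq M$, and scale $S$ so that $S^TBS=I$. Put*
$$Q=-\log\det\bigl(I-\sigma S^TB(M+\sigma B)^{-1}BS\bigr).$$
*Then*
$$\Psi_\sigma(B,M)-\Psi_\sigma(\bar B,M)\ge\log\det(S^TGS)+wQ-jw\log(1+\sigma).$$

*Proof.* The determinant formula for low-rank changes gives
$$\det(M+\sigma B^\circ)=e^{-Q}\det(M+\sigma B),\qquad\det\bar B=\det B\,\det(S^TGS).$$
The matrix $Y(S^TY)^{-1}Y^T$ has rank $j$ and is bounded above by $G\preceq M+\sigma B^\circ$. Hence $\det(M+\sigma\bar B)\le(1+\sigma)^j\det(M+\sigma B^\circ)$. Substitute these relations in the definition of $\Psi_\sigma$. ∎

### 2.3. Quadratic Functions and the Block Algorithm

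Let problem $t$ have constant Hessian $G=G_t$. We allow $p$ right-hand sides or starting points at once, and stop when every column satisfies (1). Then (2) holds for at least one column.

Let $R$ be the block of initial residuals, and let $\mathcal K_k$ be spanned by the columns of $(HG)^iHR$ for $0\le i<k$. Block BFGS with exact subspace minimization produces the preconditioned block conjugate gradient iterates, with mutually conjugate blocks of steps [17, Section 2.4]. Thus each column $x_k$ minimizes its function over $x_0+\mathcal K_k$. By conjugacy, the $K$ updates combine into the single update (3), with $S$ a basis of $\mathcal K_K$. We take this description as the definition, so that dependent directions are covered. Each iteration uses at most $p$ products with $G$.

Choose $S$ so that $S^TBS=I$ and $S^TGS=\Theta=\operatorname{diag}(\theta_i)$. Its columns are the Ritz vectors, and the $\theta_i$ are the Ritz values.

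LEMMA 3. *If $K\ge1$, every polynomial $q$ of degree less than $K$ with $q(0)=1$ satisfies $\max_i|q(\theta_i)|>\varepsilon/(2K)$.*

*Proof.* Take a column satisfying (2), with initial residual $r$, and put $z=x_K-x_0$. Let $A$ be the compression of $HG$ to $\mathcal K_K$ in the $B$ inner product. Its eigenvectors are the Ritz vectors, which are $G$-orthogonal.

The Galerkin condition gives $Az=Hr$, so $z-q(A)z\in\mathcal K_{K-1}$. The point of $x_0+\mathcal K_{K-1}$ nearest to $x_K$ in the $G$-norm is $x_{K-1}$. Therefore
$$2(E_{K-1}-E_K)=\|x_K-x_{K-1}\|_G^2\le\|q(A)z\|_G^2\le2E_0\max_iq(\theta_i)^2.$$
Now apply (2). ∎

For the rest of this subsection take $M_t=G_t$ and $\sigma=1$. Since $(G+B)^{-1}\succeq S(\Theta+I)^{-1}S^T$, we have $Q\ge\sum_i\log(1+1/\theta_i)$. Lemma 2 becomes
$$\Gamma_t\ge F:=\sum_i\varphi(\theta_i). \tag{4}$$
It remains to bound $K$ in terms of $F$.

Suppose that $k=K-1\ge1$. The polynomials in Lemma 3 form an affine space of dimension $k$, in which each condition $|q(\theta_i)|\le\varepsilon/(2K)$ is convex. By Helly's theorem, some set of at most $K$ of these conditions is already inconsistent. Such a polynomial can vanish at any $k$ positive points, so the set involves exactly $K$ distinct values, say $\theta_1,\dots,\theta_K$.

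Let $\ell_i$ be the Lagrange polynomials for these values. As in [8], the polynomial
$$q=\frac{\sum_i\operatorname{sign}(\ell_i(0))\,\ell_i}{\sum_i|\ell_i(0)|}$$
has $q(0)=1$ and the same modulus at all $K$ points. The arithmetic-geometric mean inequality therefore gives
$$\frac{\varepsilon}{2K}<\frac1{\sum_i|\ell_i(0)|}\le\frac1K\Biggl(\prod_{i<j\le K}\frac{(\theta_i-\theta_j)^2}{\theta_i\theta_j}\Biggr)^{1/K}. \tag{5}$$

Put $\tau_i=(\theta_i-1)/(\theta_i+1)$. Then
$$\frac{(\theta_i-\theta_j)^2}{\theta_i\theta_j}=4(\tau_i-\tau_j)^2e^{\varphi(\theta_i)+\varphi(\theta_j)},\qquad\tau_i^2=1-e^{-\varphi(\theta_i)}\le\varphi(\theta_i).$$
The sum of $(\tau_i-\tau_j)^2$ over the $Kk/2$ pairs is at most $KF$. A second use of the mean inequality turns (5) into
$$\varepsilon/2<e^F(8F/k)^{k/2},\qquad\text{so}\qquad k\log\frac{k}{8F}\le2L+2F.$$

For every $u>0$ we have $k\log(k/(8F))\ge ku-8Fe^{u-1}$. Hence, by (4),
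$$u(K_t-1)\le2L+(2+8e^{u-1})\Gamma_t.$$
This also holds when $K_t\le1$. Sum over $t$, apply Lemma 1, and take $u=\log(e+LT/D)$. We have proved the following result.

THEOREM 1. *Apply block BFGS, without restart and with test (1), to quadratics with positive definite Hessians $G_1,\dots,G_T$. Put $G_0=B_1$ and $\delta=T^{-1}\sum_td(G_{t-1},G_t)$. For every block size, all right-hand sides and all starting points,*
$$\frac1T\sum_tK_t\le1+10\delta+\frac{5L}{\log(e+L/\delta)}.$$
*The last term is read as zero if $\delta=0$.*

### 2.4. General Strongly Convex Functions

Theorem 1 charges for every change of the Hessian. We now show that changes within a fixed factor need not be charged to $D$, even when they affect all $n$ directions or occur inside a solve.

We use ordinary BFGS, with $p=1$. At a point $x$ with gradient $g$, the step is $s=-\alpha Hg$ with $\alpha>0$, and $y$ is the change in the gradient. The step length satisfies the Wolfe conditions
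$$\Delta:=f(x)-f(x+s)\ge c_1|g^Ts|,\qquad y^Ts\ge(1-c_2)|g^Ts|,$$
where $0<c_1<c_2<1$. Put $\beta=c_1(1-c_2)$. The iteration converges [19], so every solve ends.

THEOREM 2. *Apply BFGS with a Wolfe line search, without restart and with test (1), to $f_1,\dots,f_T$. Then for every $\kappa\ge1$ and every $\kappa$-schedule,*
$$\sum_tK_t\le\frac{15\kappa}{\beta}\Bigl(T\log\frac{30\kappa}{\beta\varepsilon}+D\Bigr).$$

*Proof.* Take $\sigma=\beta/(15\kappa)$, and consider one step of solve $t$, with $M=M_t$. We have $y=Gs$, where $G\preceq M$ is the mean Hessian along the step, so Lemma 2 applies. Put
$$\gamma=g^THg,\qquad\eta=g^T(M+\sigma B)^{-1}g,\qquad\rho=\sigma\eta/\gamma.$$
Since $Bs=-\alpha g$, we have $B^\circ=B-gg^T/\gamma$ and $\rho=1-e^{-Q}\le Q$.

The gap $E_k$ can stagnate while $B$ is much too large in an unexplored direction. We therefore follow a regularized gap,
$$V=\max_vh(v),\qquad h(v)=f(x)-f(x+v)-\frac{\sigma}{2\kappa}v^TBv.$$
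The function $h$ is strongly concave with matrix $P=(M+\sigma B)/\kappa$, and $h(0)=0$, $\nabla h(0)=-g$. If $v_*$ is its maximizer, then
$$0<V\le\frac{\kappa\eta}{2},\qquad h(v)\le V-\tfrac12\|v-v_*\|_P^2,\qquad\|v_*\|_P^2\le2V. \tag{6}$$

We first estimate the new value $\bar V$. Because $\bar B\succeq B^\circ$ and $B^\circ s=0$,
$$(v-s)^T\bar B(v-s)\ge v^TBv-(g^Tv)^2/\gamma.$$
The Cauchy–Schwarz inequality gives $(g^Tv)^2\le\kappa\eta\|v\|_P^2$. With (6), these imply
$$\bar V+\Delta\le\max_v\Bigl[h(v)+\frac\rho2\|v\|_P^2\Bigr]\le V+\frac{\rho\|v_*\|_P^2}{2(1-\rho)}\le\frac{V}{1-\rho}=e^QV.$$
Define $\pi=\Delta e^{-Q}/V$. Since $\bar V\ge0$, we obtain
$$0<\pi\le1,\qquad\bar V\le(1-\pi)e^QV\le e^{Q-\pi}V. \tag{7}$$

Next we estimate the gain of the step. The Wolfe conditions, with $|g^Ts|=\alpha\gamma$ and $s^TBs=\alpha^2\gamma$, give
$$\frac{y^Ts}{s^TBs}\ge\frac{\beta\gamma}{\Delta}=\frac{\beta\sigma\eta}{\rho\Delta}\ge\frac{2\beta\sigma e^{-Q}}{\kappa Q\pi}.$$
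Also $w\log(1+\sigma)\le2$. By Lemma 2, the step lowers $\Psi_\sigma$ by at least
$$\log\frac{2\beta\sigma}{\kappa}-\log Q-\log\pi+\frac Q\sigma-2.$$
Apply $-\log z\ge1-\log(2\sigma)-z/(2\sigma)$ with $z=Q$ and with $z=\pi$. The decrease is then at least
$$\log\frac{\beta}{2\sigma\kappa}+\frac{Q-\pi}{2\sigma}\ge2+\frac{Q-\pi}{2\sigma}. \tag{8}$$

Now sum over the steps $k=0,\dots,K-1$ of the solve. By (7), and because $V_0\le E_0$,
$$\Delta_{K-1}\le e^{Q_{K-1}}V_{K-1}\le E_0\exp\Bigl(1+\sum_k(Q_k-\pi_k)\Bigr).$$
By (2), the last sum is at least $-1-2\log(2K/\varepsilon)$. Thus (8) gives
$$\Gamma_t\ge2K-\frac1\sigma\Bigl(\frac12+\log\frac{2K}\varepsilon\Bigr)\ge K-\frac1\sigma\log\frac2{\sigma\varepsilon},$$
where we used $\log(\sigma K)\le\sigma K-1$. The final inequality for $\Gamma_t$ also holds if $K=0$. Lemma 1 completes the proof. ∎

A gradient test costs only a logarithm. Suppose that $\mu I\preceq\nabla^2f_t\preceq I$ and $B_1\preceq I$, stop when $\|g_K\|\le\varepsilon\|g_0\|$, and let $N=\sum_tK_t$. Each update adds at most $I$ to $B$, and $M_t\preceq\kappa I$. The upper Hessian bound gives $V\ge\eta/2$. Hence
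$$V_{K-1}\ge\frac{\varepsilon^2\|g_0\|^2}{2(\kappa+1+N)},\qquad V_0\le\frac{\|g_0\|^2}{2\mu}.$$
Using these in (7) and (8) yields
$$N\le\frac{15\kappa}\beta\Bigl(D+T+T\log\frac{\kappa+1+N}{\mu\varepsilon^2}\Bigr).$$

## 3. SAVING ONLY THE EXTREME RITZ VECTORS

We return to quadratics. If the schedule were known, conjugate gradients would need $O(\sqrt\kappa L)$ iterations per system. We now obtain the factor $\sqrt\kappa$ knowing only $\kappa$. Throughout this section $\sigma=1$.

### 3.1. The Selective Update

Solve each system by block conjugate gradients, preconditioned with $B$ and stopped by (1). Let $S_-$ contain the $j_-$ Ritz vectors with $\theta_i<1/(7\kappa)$. Let $S_+$ contain the $j_+$ Ritz vectors with $\theta_i>7$. Write $\Theta_\pm$ for the corresponding diagonal matrices and $Y_+=GS_+$. In place of (3), use
$$\tilde H=H+\kappa^{-1}S_-\Theta_-^{-1}S_-^T,\qquad\bar B=\tilde H^{-1}+Y_+\Theta_+^{-1}Y_+^T. \tag{9}$$
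Apart from the factor $\kappa^{-1}$, these are the positive correction terms of the inverse and direct BFGS formulas. They require no further products with $G$.

Let $d_-=d(H,\tilde H)$, $d_+=d(\tilde H^{-1},\bar B)$ and $\ell=d_-+d_+$. Since $Y_+^T\tilde HY_+\succeq Y_+^THY_+\succeq\Theta_+^2$,
$$d_-=\sum_{\theta_i<1/(7\kappa)}\log\Bigl(1+\frac1{\kappa\theta_i}\Bigr),\qquad d_+\ge\sum_{\theta_i>7}\log(1+\theta_i).$$
In particular, $\ell\ge(j_-+j_+)\log8$.

If $0\preceq N\preceq M$ and $N$ has rank $j$, then $\det(M+B+N)\le2^j\det(M+B)$, so
$$\Psi_1(B,M)-\Psi_1(B+N,M)\ge d(B,B+N)-j\log4.$$
The second correction in (9) is bounded above by $G\preceq M$. The first is bounded above by $\kappa^{-1}G^{-1}\preceq M^{-1}$, and $\Psi_1$ is invariant under inversion. The inequality therefore applies to both, and
$$\Psi_1(B,M)-\Psi_1(\bar B,M)\ge\ell-(j_-+j_+)\log4\ge\ell/3. \tag{10}$$

### 3.2. The Number of Iterations

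We eliminate the outlying Ritz values by a polynomial, in the manner of Axelsson and Lindskog [1]. Put $a=1/(7\kappa)$, $b=7$ and $m=\lceil7\sqrt\kappa\,\rceil$, so that $m^2\ge b/a$. With $C_m$ the Chebyshev polynomial, let
$$U(x)=\frac{b\,[1-C_m(1-2x/b)]}{2m^2x}.$$
This polynomial has degree $m-1$, satisfies $U(0)=1$, and obeys $0\le U(x)\le a/x$ on $[a,b]$.

Let $q$ be the product of the following factors, each equal to one at the origin.

1. For each $\theta_i>b$, the factor $1-x/\theta_i$. Its modulus on $[a,b]$ is at most one.
2. For each $\theta_i<a$, the factor $(1-x/\theta_i)U(x)$. Its modulus on $[a,b]$ is at most $a/\theta_i$, so these factors together contribute at most $e^{d_-}$.
3. The normalized Chebyshev polynomial for $[a,b]$ of degree $h=\lceil\frac m2(d_-+\log(4K/\varepsilon))\rceil$. Its modulus on $[a,b]$ is at most $2e^{-2h/m}$.

Then $|q|\le\varepsilon/(2K)$ at every Ritz value. By Lemma 3,
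$$K\le\deg q=j_++mj_-+h\le m\ell+\frac m2\log\frac{4K}\varepsilon+1.$$
Since $\log K\le K/m+\log m-1$ and $m\ge7$, we conclude that
$$K_t\le2m\ell_t+m\log(4m/\varepsilon). \tag{11}$$
If $B_{t+1}=\bar B$, then (10) and Lemma 1 give $\sum_t\ell_t\le3D$.

### 3.3. Limited Memory

By a change of variables, assume that $B_1=I$. Fix an integer $r\ge1$. After the update (9), let $\tau$ be the $(12r+1)$st largest of the numbers $|\log\lambda_i(\bar B)|$, with $\tau=0$ if $12r\ge n$. Form $B_{t+1}$ by moving every $\log\lambda_i(\bar B)$ a distance $\tau$ toward zero, stopping at zero and keeping the eigenvectors. Then $B_{t+1}-I$ has rank at most $12r$. This truncation is modeled on Liberty's frequent directions algorithm [14].

Suppose that $M_t-I$ has rank at most $r$ for every $t$. Let $B=B(u)$ be the result of shrinking by $u\in[0,\tau]$, and put $J=\operatorname{sign}(\log B)$. Except at finitely many $u$,
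$$\frac d{du}\Psi_1(B,M)=-\operatorname{tr}(JX_M),\qquad X_M=2B^{1/2}(B+M)^{-1}B^{1/2}-I.$$
Here $X_I=(B-I)(B+I)^{-1}$, so $\operatorname{tr}(JX_I)\ge0$. The difference $X_M-X_I$ has rank at most $r$ and norm at most two. Truncation therefore raises the potential by at most $2r\tau$.

On the other hand, the triangle inequality gives
$$d(I,B_{t+1})\le d(I,B_t)+\ell_t-(12r+1)\tau_t,$$
so $12r\sum_t\tau_t\le\sum_t\ell_t$. By (10) and Lemma 1,
$$D\ge\sum_t\Gamma_t\ge\sum_t\bigl(\ell_t/3-2r\tau_t\bigr)\ge\tfrac16\sum_t\ell_t.$$
Together with (11), this establishes the following result.

THEOREM 3. *Apply the selective algorithm with parameter $\kappa$ and any block size to positive definite quadratics. Put $m=\lceil7\sqrt\kappa\,\rceil$. For every $\kappa$-schedule,*
$$\sum_tK_t\le m\Bigl(T\log\frac{4m}\varepsilon+12D\Bigr).$$
*With truncation, each saved matrix differs from $B_1$ by a matrix of rank at most $12r$. The same bound then holds for every $\kappa$-schedule with $\operatorname{rank}(M_t-B_1)\le r$ for all $t$.*

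## 4. LOWER BOUNDS

Consider an arbitrary randomized algorithm that accesses $G_t$ through products with single vectors. It may remember everything and do unlimited arithmetic. The starting point is zero.

We define the *cost* of a solve as the number of products made until the span of the multiplied vectors contains a point with relative energy error at most $\varepsilon$. The algorithm thus receives its stopping test free, and the cost is always at least one. An algorithm that returns a point outside this span can be charged one more product.

We use Wishart matrices and their Schur complements, following Braverman, Hazan, Simchowitz and Woodworth [23]. Write $\mathcal W(N,\nu)$ for the Wishart law of order $N$ with $\nu\ge N$ degrees of freedom and identity scale. We need four standard facts about $W\sim\mathcal W(N,\nu)$; see [16, Section 3.2] for the first three and [5] for the last.

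- In any fixed orthonormal basis, $W_{11}=\chi^2$ and $W_{21}=\chi z$, where $\chi^2$ has $\nu$ degrees of freedom and $z$ is standard Gaussian. The Schur complement has law $\mathcal W(N-1,\nu-1)$, and it, $\chi$ and $z$ are independent.
- For a fixed unit vector $v$, the variable $1/(v^TW^{-1}v)$ is chi-square with $\nu-N+1$ degrees of freedom.
- If $\nu\ge N+2$, then $\mathbb E\operatorname{tr}W^{-1}=N/(\nu-N-1)$.
- With probability at least $0.97$,
$$\bigl|\sqrt{\lambda_i(W)}-\sqrt\nu\bigr|\le\sqrt N+3\quad\text{for all }i. \tag{12}$$

LEMMA 4. *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $N\ge20$ and $\Lambda=1+2(\nu-N+5)/N$. If $W\sim\mathcal W(N,\nu)$, then with probability at least $0.9$ the cost of solving $Wx=e_1$ exceeds $\min\{N/4,\ L/\log\Lambda\}$.*

*Proof.* We may fix the algorithm's random choices and assume that its queries are orthonormal. By induction on the first fact, after $k$ products the Schur complement $\tilde W$ on the unqueried subspace has conditional law $\mathcal W(N-k,\nu-k)$.

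The Galerkin residual $r_k$ lies in that subspace and is determined by the answers. The least squared energy error over the queried span is
$$r_k^T\tilde W^{-1}r_k=\|r_k\|^2/X_k,$$
where $X_k$ is chi-square with $\nu-N+1$ degrees of freedom. If $s$ is the next query, then
$$r_{k+1}=\bigl(r_k-(s^Tr_k)s\bigr)-(s^Tr_k)z/\chi. \tag{13}$$
Here $z$ is Gaussian in dimension $j=N-k-1$, and $\chi^2$ has $\nu-k$ degrees of freedom.

For $j\ge5$, $v\in\mathbb R^j$ and $c\ne0$, we claim that
$$\mathbb E\|v+cz\|^{-2}\le\bigl(\|v\|^2+(j-4)c^2\bigr)^{-1}.$$
Indeed, the Poisson mixture representation of the noncentral chi-square law shows that the left side equals $c^{-2}\mathbb E(j-2+2P)^{-1}$, where $P$ is Poisson with mean $\lambda=\|v\|^2/(2c^2)$. Adding the relations
$$\mathbb E\frac{2\lambda}{j-2+2P}=\mathbb E\frac{2P}{j-4+2P},\qquad\mathbb E\frac{j-4}{j-2+2P}\le\mathbb E\frac{j-4}{j-4+2P}$$
proves the claim. It is trivial for $c=0$.

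Apply the claim to (13), conditionally on $\chi$, and put $\omega=(s^Tr_k)^2/\|r_k\|^2$. By convexity of the reciprocal, for $k<N/4$ the conditional expectation given the past satisfies
$$\mathbb E\frac{\|r_k\|^2}{\|r_{k+1}\|^2}\le1-\omega+\omega\frac{\nu-k}{N-k-5}\le\Lambda.$$
Thus $\mathbb E\|r_k\|^{-2}\le\Lambda^k$ for $k\le N/4$. With probability at least $0.95$, we have $\|r_k\|^2\ge\Lambda^{-k}/20$.

The chi-square tail bounds also give $X_0/X_k\ge c_0$ with probability at least $0.95$, for an absolute constant $c_0>0$. If $k\log\Lambda\le L$ and both events occur, the squared relative error is
$$\|r_k\|^2X_0/X_k\ge c_0\varepsilon/40.$$
This exceeds $\varepsilon^2$ when $\varepsilon<c_0/40$. ∎

THEOREM 4. *There are absolute constants $c,\varepsilon_0>0$ such that the following holds. Let $\kappa=1$ or $\kappa\ge4$, let $\delta>0$ and $\varepsilon\le\varepsilon_0$, and let $n\ge n_0(\kappa,\delta,\varepsilon)$. For every $T$ there is a random sequence of positive definite systems that always has a $\kappa$-schedule of length at most $\delta T$, starting from $B_1=I$, and on which every algorithm has expected cost per system at least*
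$$c\Bigl(1+\delta+\frac{L}{\log(e+L/\delta)}\Bigr)\quad\text{if }\kappa=1,\qquad c\sqrt\kappa\,(L+\delta)\quad\text{if }\kappa\ge4.$$

*Proof.* We may assume that $L\ge4$. Let $W\sim\mathcal W(N,\nu)$, and put
$$G=\frac{W}{(\sqrt\nu+\sqrt N+3)^2}\oplus I_{n-N},$$
with right-hand side $e_1$. Projecting the queries onto the first $N$ coordinates loses no information and does not increase the error.

Let $M$ have the eigenvectors of $G$ and the eigenvalues $\min\{1,\kappa\lambda_i(G)\}$. When (12) holds, $\kappa^{-1}M\preceq G\preceq M$.

We shall choose $N$ and $\nu$ so that, with probability at least $1/2$, both (12) and $d(I,M)\le\delta/2$ hold. Draw the $G_t$ independently, conditioned on this event. The resulting schedule has length at most $\delta T$. By Lemma 4 and independence, each solve has expected cost at least
$$0.8\min\{N/4,\ L/\log\Lambda\}. \tag{14}$$

It suffices to obtain each term of the stated bounds separately. Because the cost is at least one, we may assume that the term in question exceeds a large constant.

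*The term $\sqrt\kappa\,\delta$.* Take $N=\lfloor\sqrt\kappa\,\delta/96\rfloor$ and $\nu=N+2$. Then $\Lambda=1+14/N$, and (14) equals $N/5$.

Let $\mathcal N(y)$ count the eigenvalues of $W$ that are at most $y$. Delete $j$ rows and columns, and use interlacing and the formula for $\mathbb E\operatorname{tr}W^{-1}$. This gives
$$\mathbb E\mathcal N(y)\le j+\frac{Ny}{j+1},$$
which is trivial for $j\ge N$. Taking $j=\lfloor\sqrt{Ny}\rfloor$ gives $\mathbb E\mathcal N(y)\le2\sqrt{Ny}$. The scaling factor in $G$ is at most $9N$, so
$$\mathbb E\,d(I,M)\le\int_0^{9N/\kappa}\mathbb E\mathcal N(y)\,\frac{dy}y\le\frac{12N}{\sqrt\kappa}\le\frac\delta8.$$
Hence $d(I,M)\le\delta/2$ with probability at least $3/4$.

*The term $\sqrt\kappa\,L$, for $\kappa\ge4$.* Take $\gamma=5/\sqrt\kappa$ and $\nu=\lceil N(1+\gamma)^2\rceil$. As $N\to\infty$, the lower bound from (12) for the eigenvalues of $G$ tends to $\gamma^2/(2+\gamma)^2>1/\kappa$. For large $N$, therefore, (12) implies $M=I$. Also $\log\Lambda\le46/\sqrt\kappa$ for large $N$, so (14) is at least a constant times $\sqrt\kappa\,L$.

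*The term $L/u$, where $u=\log(e+L/\delta)$ and $\kappa=1$.* By the first case we may assume that $\delta\le L$. Take $N=\lceil L/u\rceil$ and $\nu=\lceil400N^3/\delta^2\rceil$. Then $N\ge3\delta/4$, and
$$\zeta:=\frac{\sqrt N+3}{\sqrt\nu}\le\frac\delta{10N}\le\frac12.$$
When (12) holds,
$$d(I,M)\le2N\log\frac{1+\zeta}{1-\zeta}\le5N\zeta\le\frac\delta2.$$
Finally, $\Lambda\le2\nu/N=O((L/\delta)^2)$, so $\log\Lambda=O(u)$. Thus (14) is at least a constant times $L/u$. ∎

For one right-hand side, in the range covered by Theorem 4, Theorem 1 is therefore optimal within an absolute constant. So is the bound of Theorem 3 without truncation, when $\kappa\ge4$ and $\varepsilon\le1/\kappa$. In particular, no algorithm can avoid the factor $\sqrt\kappa$ multiplying $D$.

## 5. SOME EXAMPLES

*Parametric studies.* Let $G_t=\sum_j\xi_{tj}A_j$ be positive definite, with $A_j\succeq0$ and $\xi_{tj}>0$. Interpolate the parameters geometrically between two problems. Along this path the weights $l_j=\xi_j\operatorname{tr}(G^{-1}A_j)$ satisfy $0\le l_j\le\operatorname{rank}A_j$ and $\sum_jl_j=n$. The speed of the path is at most $\sum_jl_j|\log(\xi_{tj}/\xi_{t-1,j})|$. Hence
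$$d(G_{t-1},G_t)\le\sum_j\operatorname{rank}(A_j)\Bigl|\log\frac{\xi_{tj}}{\xi_{t-1,j}}\Bigr|.$$
Changing a bounded number of finite element coefficients by bounded factors thus gives a bounded distance, for elements of bounded size and on any mesh. By Theorem 1, the average cost is then $O(L)$ once the initial distance has been paid for.

Theorems 2 and 3 allow more. We may form $M_t$ from any coefficients $\hat\xi_{tj}\in[\xi_{tj},\kappa\xi_{tj}]$, and only changes in $\hat\xi$ are charged.

*Interior point systems.* If every $A_j$ has rank one, then $\sum_jl_j^2\le n$, and
$$d(G_{t-1},G_t)\le\sqrt n\,\|\log\xi_t-\log\xi_{t-1}\|_2.$$
In a short-step method for linear programming the last norm is bounded. Saved BFGS matrices then give $O(\sqrt n+L+d(B_1,G_1)/T)$ iterations per Newton system, however ill-conditioned the later systems become. This resembles Karmarkar's count of rank-one updates [13], but the solver never inspects the weights.

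*Nonsymmetric systems.* For nonsingular systems $A_tx=b_t$, take $G_t=A_t^TA_t$, the symmetrization used in the experiments of [17]. Test (1) is then a test on the residual norm. The distance $d(G_{t-1},G_t)$ is twice the sum of the absolute logarithms of the singular values of $A_tA_{t-1}^{-1}$.

## 6. CONCLUDING REMARKS

We have shown that a saved BFGS matrix competes with every schedule of preconditioners, at a price proportional to the length of the schedule. For quadratics we have determined that price within a constant factor, in the ranges stated after Theorem 4.

The closest analyses are those built on the potential of Byrd and Nocedal [3], which is the limit of $\Psi_\sigma$ as $\sigma\to0$. They include the explicit rates of Rodomanov and Nesterov [20] and the global Wolfe line search rates of Jin, Jiang and Mokhtari [11]. That potential can be summed over several problems when the schedule is constant, as it is for the loads $f(x)+b_t^Tx$ considered in [17]. It does not satisfy Lemma 1. Its trace term pays for stagnation directly; with a logarithmic potential, this role is taken by (5) and by the regularized gap in (7). The estimate following (5) is related to Kaporin's bound for conjugate gradients [12], but it involves only the Ritz values found during the solve.

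Quasi-Newton preconditioners were developed for sequences of systems by Morales and Nocedal [15] and by Gower and Gondzio [6]. Gratton, Sartenaer and Tshimanga [7] analyzed their spectra for a fixed matrix. Hart, Alexanderian and van Bloemen Waanders [9] use block updates in parametric continuation. Retaining extreme Ritz vectors is familiar from subspace recycling [18]; Theorem 3 adds a rule for what to keep and what to discard, with a guarantee for the whole sequence. Comparison with a moving benchmark comes from online learning [10], and comparison with a benchmark having less memory comes from Sleator and Tarjan [21]. Matrix-vector lower bounds for a single system appear in [23, 24].

Our bounds assume exact arithmetic. They count iterations, not line search evaluations or the work of updating, and Theorems 1 and 2 use the full matrix. We have not determined whether the factor $\kappa$ in Theorem 2 is necessary for unmodified BFGS, or whether $p$ random starting points divide the term $\delta$ in Theorem 1 by $p$. Nor do our results cover the saved Broyden matrix, which often performed poorly in [17].
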